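# Unbounded Review-Period Sensitivity in Multiclass Queues with Indivisible Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many service systems, servers can be reassigned only once every $\delta$ time units. Talpur and Sarhangian (2026) computed the sensitivity of the optimal holding cost to $\delta$ in a fluid model with divisible capacity. We ask how far their results extend to the underlying queue, which has $N$ indivisible servers. We measure non-monotonicity by the *total descent*, the sum of all decreases in the optimal cost as $\delta$ grows. Suppose that every class starts with a backlog and that the highest-priority backlog can be cleared before the horizon. With divisible capacity, the total descent of the fluid cost is finite. With $N$ servers, it is infinite in the fluid limit, and it has exact order $\log\eta$ for the normalized cost of the stochastic system of scale $\eta$. We prove this, with leading constants independent of $N$, if the second class is not cleared before the horizon, or if there are two classes and a stabilizing static assignment. In the remaining cases we prove unboundedness for almost every initial state. For two classes with a persistent low-priority backlog, we also find a review length beyond which monotonicity is restored for large $N$. This threshold is sharp when the high-priority offered load is a whole number of servers, and it can exceed the threshold of the divisible model by an arbitrary factor.

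## 1. Introduction

Discrete review has two roles in queueing control. In Harrison (1998), Maglaras (2000), and Ata and Kumar (2005), it is a design tool: the controller chooses a review period short enough to track a continuous-time solution. In shift-based operations it is a constraint. Chan, Huang, and Sarhangian (2021), for example, study nurses who can move between areas of an emergency department only when a shift begins. A manager in this position wants to know what a change in the shift length is worth.

Talpur and Sarhangian (2026), henceforth TS, study this question for multiclass scheduling with linear holding costs. They differentiate the value of a fluid control problem with respect to the review length $\delta$. With two classes, the value can oscillate for small $\delta$, but it is nondecreasing once the first class can be cleared in a single period. Their stochastic model has $N$ servers, whereas their fluid model may split capacity arbitrarily. TS point out that the fluid model is therefore a relaxation, and need not be the limit of their scaled systems. Their simulations nevertheless show similar sensitivity patterns in the two models.

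In this paper, we prove lower bounds that limit this similarity. The relaxation approximates the *value* of the true fluid limit to within $O(\delta/N)$. Its *derivative*, however, can have the wrong sign and the wrong order of magnitude, and adding servers does not remove the discrepancy.

Several related phenomena are known. Integer controls approximate relaxed controls to first order in the grid size (Sager, Bock, and Diehl 2012), and mixed-integer optimal values are locally Lipschitz in the initial data (Gugat and Hante 2017). These results are upper bounds. Gomory (1965) showed that the gap between an integer program and its relaxation is asymptotically periodic in the right-hand side, and our integer-load examples have this character. Gaujal, Hordijk, and van der Laan (2007) found a fractal dependence of optimal polling sequences on the arrival and service rates. Stewart and Anitescu (2010) showed that discretizations of discontinuous dynamics can converge while their sensitivities do not. We know of no earlier lower bound on the variation that indivisible servers cause in the cost as a function of the review period.

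We assume throughout that all initial backlogs are positive and that class 1 can be cleared before the horizon. Our results are the following.

- **Unbounded variation of the fluid limit.** The relaxed value is Lipschitz in $\delta$. In contrast, the total descent of the $N$-server fluid value over review lengths above $a$ has order $\log(1/a)$ (Theorem 1). This holds under Condition H of Section 2, which covers both stochastic experiments of TS. No arithmetic assumption on the loads is needed. The leading constants are explicit and independent of $N$, and the upper one is attained. Without Condition H, the lower bound holds along a sequence of values of $a$ for almost every initial state.
- **A different monotonicity threshold.** Consider two classes with a persistent class-2 backlog and an integer class-1 offered load. On the interval where TS prove that the relaxed value is linear and increasing, the $N$-server value has a number of strict local minima that grows at least linearly in $N$. Beyond that interval, for any load, the derivative formula of TS is the correct limit as $N\to\infty$ (Theorem 2).
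- **The stochastic system.** Under Condition H, the total descent of the normalized optimal cost at scale $\eta$ is $\Theta(\log\eta)$ (Theorem 3). This quantifies how much non-monotonicity survives the smoothing by noise that TS observe.

Section 2 describes the models. Section 3 relates the sensitivity to clearing times, and Section 4 gives the fluid lower bound. Sections 5 and 6 treat the two-class threshold and the stochastic system, and Section 7 concludes. The proofs are in the Appendix.

### 1.1. Notation

We write $z^+=\max(z,0)$, $z^-=\max(-z,0)$, and $a\wedge b=\min(a,b)$. The *total descent* of a locally Lipschitz function $F$ on $(a,b)$ is
$$\mathcal D(F;a,b)=\int_a^b \big(F'(\delta)\big)^-\,d\delta .$$
It vanishes exactly when $F$ is nondecreasing on $(a,b)$.

The letter $C$ denotes a constant that may change from line to line. It depends on the rates, costs, initial state, and horizon, but not on $\delta$, $\eta$, or $N$. The same convention applies to $O(\cdot)$. A constant $C_N$ may also depend on $N$.

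## 2. Problem Description

There are $K\ge2$ classes, $N\ge1$ identical servers, and a horizon $T$. In the system of scale $\eta\in\mathbb N$, class $k$ starts with $\lfloor\eta x^k\rfloor$ customers and has Poisson arrivals of rate $\eta\lambda^k$. Its service times are exponential with rate $\eta\mu^k/N$, and each of its customers costs $h^k$ per unit time. All these parameters are positive.

At times $0,\delta,2\delta,\ldots$, the controller observes the queues and assigns each server to a class until the next review. Preemption is allowed at reviews. The assigned fractions of capacity lie in
$$\mathcal U_N=\mathcal U\cap N^{-1}\mathbb Z^K,\qquad \mathcal U=\Big\{u\in\mathbb R_+^K:\sum_ku^k=1\Big\}.$$
For $\delta\in(0,T]$, let $V_N^\eta(\delta)$ be the minimal expected holding cost over $[0,T]$, divided by $\eta$. This is the model and scaling of TS (Sections 2 and 7.2), with $\mu^k$ denoting the rate of the whole server pool.

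Put $c_k=h^k\mu^k$, $\rho_k=\lambda^k/\mu^k$, and $w_k=x^k/\mu^k$. As in TS, we assume $c_1>\dots>c_K$, and we set $c_{K+1}=0$.

### 2.1. Associated Fluid Control Problems

A fluid policy is a sequence $\mathbf u=(u_1,u_2,\ldots)$ in $\mathcal U$, with $u_i$ used during $[(i-1)\delta,i\delta)$. Let $S^k(t)$ be the capacity given to class $k$ up to time $t$, and define
$$D^k(t)=S^k(t)-w_k-\rho_kt,\qquad I^k(t)=\max_{s\le t}D^k(s)^+,\qquad W^k=I^k-D^k .$$
Thus $I^k$ is the cumulative idleness and $W^k$ is the workload. The cost rate is $H=\sum_kc_kW^k$, and the cost is $J_{\mathbf u}(\delta)=\int_0^TH(t)\,dt$.

Let $v_N(\delta)$ be the minimal cost over sequences in $\mathcal U_N$, and let $v_\infty(\delta)$ be the minimal cost over sequences in $\mathcal U$. The function analyzed by TS is $v_\infty$.

Every policy satisfies
$$Z_k(t):=\sum_{l\le k}W^l(t)\ \ge\ Z_k^*(t):=\Big(\sum_{l\le k}(w_l+\rho_lt)-t\Big)^+,\qquad H=\sum_k(c_k-c_{k+1})Z_k. \tag{1}$$
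The continuous-time $c\mu$ rule attains equality for all $k$. We write $W^{k,*}$, $H^*$, and $v_*$ for its workloads, cost rate, and cost. It clears class $k$ at time
$$\tau_k=\frac{w_1+\dots+w_k}{1-\rho_1-\dots-\rho_k},$$
where $\tau_k=\infty$ if the denominator is not positive. The time $\tau_1$ is the threshold $\tilde\delta$ of TS. **We assume throughout that $\tau_1<T$.** Some results also use the following condition.

**Condition H.** Either $T\le\tau_2$, or $K=2$ and some $\hat u\in\mathcal U_N$ satisfies $\hat u^k>\rho_k$ for $k=1,2$.

**Proposition 1.** *The following statements hold.*

*(i) $0\le v_\infty(\delta)-v_*\le C\delta^2$ and $0\le v_N(\delta)-v_\infty(\delta)\le C\delta/N$.*

*(ii) $\sup_\delta|V_N^\eta(\delta)-v_N(\delta)|\le C(\eta^{-1/2}+N/\eta)$.*

*(iii) $v_\infty$ is Lipschitz on $(0,T]$. In particular, $\mathcal D(v_\infty;0,T)<\infty$.*

Parts (i) and (ii) use standard arguments. They identify $v_N$ as the fluid limit of the stochastic problem and show that $v_\infty$ is close to it in value.

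## 3. First-Order Sensitivity and Clearing Times

For a given policy, let $\sigma_k$ be the first time that $W^k$ reaches zero, with $\sigma_k=T$ if this does not happen before $T$. Define also
$$\bar\sigma_k=\frac1{c_k}\frac{\partial v_*}{\partial w_k}=\frac1{c_k}\sum_{l\ge k}(c_l-c_{l+1})(\tau_l\wedge T).$$
Note that $\tau_1<\bar\sigma_1<T$. Unless stated otherwise, an optimal fluid policy means one that attains $v_N(\delta)$.

**Proposition 2.** *The function $v_N$ is locally Lipschitz. For almost every $\delta$, every optimal policy satisfies*
$$\delta v_N'(\delta)=2v_N(\delta)-\sum_kc_kw_k\sigma_k-TH(T), \tag{2}$$
*and consequently*
$$\delta v_N'(\delta)=\sum_kc_kw_k(\bar\sigma_k-\sigma_k)+O(\sqrt\delta). \tag{3}$$

For the slope to stay bounded, the sum in (3) must tend to zero. Indivisibility works against this. Rounding an allocation up empties class 1 and wastes capacity, while rounding it down leaves a residue that may stay for a long time. The next lemma gives a condition under which early emptying is forced. Put
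$$y=\frac{Nw_1}{\delta},\qquad \alpha=N\rho_1,\qquad \ell(\delta)=\frac{(c_1-c_2)\delta}{c_1(T-\tau_1)} .$$
Then $y+i\alpha$ is the class-1 work offered up to time $i\delta$, measured in server-periods.

**Lemma 1 (Exchange).** *Let $\varepsilon\in(0,1)$ and $m\in\mathbb N$. Suppose that $(y+i\alpha,\,y+i\alpha+\varepsilon]$ contains an integer for more than $\varepsilon/\ell(\delta)$ of the integers $i\in(\tau_1/\delta,m]$. Then every optimal policy has $\sigma_1\le(m+q)\delta$, where $q=2+c_1/(c_1-c_2)$.*

Depending on $\alpha$, the points $i\alpha$ modulo 1 may be evenly spread or tightly clustered. The rising sun argument of Riesz (1932) shows that the lemma applies to a fixed fraction of review lengths in every case. Let $\delta_n=Nw_1/n$, and call $(\delta_{n+1},\delta_n]$ the $n$th *cell*.

**Proposition 3.** *Fix $t_0\in(\tau_1,T)$, and let*
$$p=\frac{(c_1-c_2)(t_0-\tau_1)}{c_1(T-\tau_1)}.$$
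*There are a number $\bar\delta\in(0,T]$, independent of $N$, and a set $E\subset(0,\bar\delta]$, both independent of $w_2,\ldots,w_K$, with the following properties.*

*(i) For $\delta\in E$, every optimal policy has $\sigma_1\le t_0+q\delta$.*

*(ii) If $\delta_n\le\bar\delta$, then $E$ meets the $n$th cell in at most $C/\delta_n$ intervals. These carry at least a fraction $p-C\delta_n$ of the cell's measure under $d\delta/\delta$.*

## 4. Unbounded Variation of the Fluid Value

Let $\theta=\tau_2\wedge T$, and define the positive constants
$$A=\frac{(c_1-c_2)\,w_1(\bar\sigma_1-\tau_1)^2}{4(T-\tau_1)},\qquad B=\frac{c_2(c_1-c_2)}{c_1}\,w_1(\theta-\tau_1).$$
Neither depends on $N$.

**Theorem 1.**

*(i) Under Condition H, for all $a\in(0,T)$,*
$$A\log(T/a)-C_N\ \le\ \mathcal D(v_N;a,T)\ \le\ B\log(T/a)+C_N .$$

*(ii) If $K=2$, $w_2>(1-\rho_2)T$, and $N\rho_1$ is an integer, then $\mathcal D(v_N;a,T)\ge B\log(T/a)-C_N$.*

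*(iii) Without Condition H, fix $N$ and all parameters other than $w_2,\ldots,w_K$. For almost every $(w_2,\ldots,w_K)$,*
$$\limsup_{a\to0}\frac{\mathcal D(v_N;a,T)}{\log(T/a)}\ge A.$$

*(iv) If $T\le\tau_2$, there is $\delta^\circ>0$ such that, for all $0<a<b\le\delta^\circ$,*
$$\liminf_{N\to\infty}\mathcal D(v_N;a,b)\ge \frac A2\log(b/a).$$

By (3), $|v_N'|\le C/\delta$ almost everywhere. Part (i) therefore implies that $v_N'(\delta)\le-A/(2\delta)$ on a set of positive lower logarithmic density at zero. On this set, reviewing slightly more often *raises* the cost at a rate of order $1/\delta$, whereas the relaxed slope is bounded.

Part (iv) shows that the effect is not confined to small teams. When $T\le\tau_2$, the function $v_N$ fails to be nondecreasing on any given interval of short review lengths once $N$ is large.

## 5. The Two-Class Case

In this section $K=2$ and $w_2>(1-\rho_2)T$, so no policy can empty class 2. Define
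$$\delta_E=\frac{2c_2T}{c_1+c_2}.$$
This number appears in the proof of Proposition 5 of TS. For $\tau_1<\delta<\delta_E$, the relaxed policy empties class 1 exactly at time $\delta$. On this interval, $v_\infty$ is linear with positive slope $(c_1-c_2)w_1/2$ (TS, Theorems 4 and 6).

**Theorem 2.** *Let $K=2$ and $w_2>(1-\rho_2)T$.*

*(i) Suppose that $N\rho_1$ is an integer. Then every $\delta_n\in(\tau_1,\delta_E)$ is a strict local minimum of $v_N$. The left and right derivatives there are*
$$-(c_1-c_2)\,w_1\frac{T-\delta_n}{\delta_n}\qquad\text{and}\qquad c_2\,w_1\frac{T-\delta_n}{\delta_n}.$$
*There are at least $N(1-\rho_1)(1-\tau_1/\delta_E)-1$ such points.*

*(ii) Let $\rho_1$ be arbitrary, and fix a compact subinterval of $(\max\{\tau_1,\delta_E\},T)$. On it, $v_\infty'$ is continuous and positive, and $v_N'\to v_\infty'$ in the essential supremum norm as $N\to\infty$. In particular, $v_N$ is strictly increasing there for all large $N$.*

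For integer offered loads and large $N$, the monotonicity threshold is thus $\max\{\tau_1,\delta_E\}$ in place of $\tau_1$. Since $\delta_E$ does not depend on $w_1$, the ratio of the two thresholds can be arbitrarily large.

**Illustration.** Take $(c_1,c_2)=(2,1)$, $\rho_1=\rho_2=1/2$, $(w_1,w_2)=(1,20)$, and $T=30$. The relaxed value has slope $1/2$ throughout $(2,20)$. With ten servers, the fluid limit has strict local minima at $\delta=5/2$, $10/3$, $5$, and $10$. At $\delta=5$, its one-sided slopes are $-5$ and $5$, and they keep these values for every $N$ divisible by ten.

## 6. The Stochastic System

Noise removes the infinite descent of the fluid limit, but a logarithmically growing amount remains.

**Theorem 3.**

*(i) The function $V_N^\eta$ is locally Lipschitz, and $(V_N^\eta)'(\delta)\ge-C\min\{1/\delta,\eta\}$ almost everywhere. Hence, for all $N$ and $\eta$,*
$$\mathcal D(V_N^\eta;0,T)\le C(1+\log\eta).$$

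*(ii) For every fixed $N$ for which Condition H holds,*
$$\liminf_{\eta\to\infty}\frac{\mathcal D(V_N^\eta;0,T)}{\log\eta}\ge\frac A4 .$$
*Without Condition H, the same bound holds with $\limsup$ for almost every $(w_2,\ldots,w_K)$.*

Both stochastic experiments of TS have two classes, ten servers, and loads below $1/2$, so Condition H holds for them. They use $\eta\le10$, and our asymptotic statement does not conflict with their plots. It shows that, as $\eta$ increases further, the total descent of those curves exceeds that of the relaxed curve by an unbounded amount.

## 7. Conclusions

The theorems of TS concern the relaxation, and we do not contradict them. Our results limit their transfer to the queue itself. Under Condition H, indivisible servers turn a bounded sensitivity into one of order $1/\delta$, with leading constants that do not decay with $N$. In the setting of Section 5 with an integer load, they also move the monotonicity threshold to at least a fixed fraction of the horizon.

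Three questions remain open. We have not found the exact fluid constant for non-integer offered loads, or the exact constant in Theorem 3. We also do not know whether the exceptional set in Theorem 1(iii) is empty. The obstacle there is possible cancellation between classes in (3).

## Appendix: Proofs

### A.1. Proof of Proposition 1

We first record a tracking bound. By (1), each $Z_k-Z_k^*$ is nonnegative, and its integral over $[0,T]$ is at most $C(J_{\mathbf u}-v_*)$. It is also $C$-Lipschitz and vanishes at zero. If it reaches height $z$, its integral is therefore at least $z^2/C$. Hence every policy satisfies
$$\max_k\sup_{t\le T}|W^k(t)-W^{k,*}(t)|\le C\,(J_{\mathbf u}-v_*)^{1/2}. \tag{4}$$

**(i)** The lower bounds follow from (1) and $\mathcal U_N\subset\mathcal U$.

In each period, give every class at least the capacity that the $c\mu$ rule spends on it during that period. The resulting workloads are at most the linear interpolations of the $W^{k,*}$ between review epochs. These interpolations are exact except in the at most $K$ periods containing some $\tau_l$, where their error is $O(\delta)$. Thus $v_\infty-v_*\le C\delta^2$.

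For the other upper bound we use sum-up rounding (Sager, Bock, and Diehl 2012). Take an optimal relaxed policy $S$. In period $i$, assign the servers one at a time, each to a class whose cumulative allocation falls furthest below $S^k(i\delta)$. The largest shortfall is always positive, so no class is more than $\delta/N$ ahead at any epoch. The discrepancies sum to zero, so each has absolute value at most $K\delta/N$. By linearity, this also holds between epochs. The map $D^k\mapsto W^k$ is 2-Lipschitz in the supremum norm, which gives the claim.

**(ii)** For each class $k$ and each $j\le N$, use a Poisson clock of rate $\eta\mu^k/N$. The clock is *active* when at least $j$ servers are assigned to class $k$. A tick of an active clock removes a customer if the queue length $X^k$ is at least $j$, and is *wasted* otherwise.

Under any policy, write $X^k=\Xi+L$. Here $\Xi$ is the initial queue plus arrivals minus active ticks, and $L$ counts wasted ticks. Since $X^k\ge0$, and ticks are wasted only when $X^k<N$,
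$$0\le L(t)-\sup_{s\le t}\Xi(s)^-\le N .$$
Let $\mathbf u$ be the realized allocation sequence. Then $\Xi=-\eta\mu^kD^k+M+O(1)$, where $M$ is a martingale with $\mathbb E M(T)^2\le C\eta$. Doob's inequality gives
$$\mathbb E\sup_{t\le T}|X^k(t)-\eta\mu^kW^k(t)|\le C(\sqrt\eta+N).$$
The normalized cost of the policy is thus within $C(\eta^{-1/2}+N/\eta)$ of $\mathbb EJ_{\mathbf u}$. The latter is at least $v_N$, with equality for a deterministic optimal sequence.

**(iii)** Fix $\delta$. For $\beta,\gamma\in[1/2,3]$, let $g(\beta,\gamma)$ be the value of $v_\infty(\delta)-v_*$ for initial workloads $\beta w$ and horizon $\gamma T$. The proof of (i) gives $0\le g\le C\delta^2$.

Each $W^k(t)$ is a maximum of affine functions of $(w,\mathbf u)$, so the relaxed value is convex in $\beta$. The derivative of $v_*$ in $\beta$ is Lipschitz. Hence $g+C\beta^2$ is convex in $\beta$. Comparing its one-sided derivatives with difference quotients of step $\delta/(2T)$ shows that $g$ is $C\delta$-Lipschitz in $\beta\in[1,2]$.

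Since $H\ge H^*$, the function $g$ is nondecreasing in $\gamma$. By (4), an optimal relaxed policy has $H-H^*\le C\delta$ at its horizon. Extending this policy gives $g(\beta,\gamma+\varepsilon)-g(\beta,\gamma)\le C\varepsilon(\delta+\varepsilon)$. By subdivision, $g$ is $C\delta$-Lipschitz in $\gamma$ as well.

Rescaling time and work gives $v_\infty(\delta/\beta)-v_*=\beta^{-2}g(\beta,\beta)$. For $\beta\in[1,2]$, it follows that
$$|v_\infty(\delta/\beta)-v_\infty(\delta)|\le C\delta(\beta-1)\le2C(\delta-\delta/\beta).\qquad\square$$

### A.2. Proof of Proposition 2

Fix a sequence $\mathbf u$ in $\mathcal U_N$. The functions $b^k(s)=S^k(s\delta)/\delta-\rho_ks$ and $M^k(s)=\max_{r\le s}b^k(r)$ do not depend on $\delta$, and
$$J_{\mathbf u}(\delta)=\delta^2\sum_kc_k\int_0^{T/\delta}\Big[\max\{w_k/\delta,\,M^k(s)\}-b^k(s)\Big]ds. \tag{5}$$
This expression is locally Lipschitz in $(\delta,w)$, uniformly in $\mathbf u$. Hence so is $v_N$.

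The function $M^k$ is nondecreasing and piecewise linear. Its flat pieces lie at levels in the countable set $N^{-1}\mathbb Z+\rho_k\mathbb Z$. If no $w_k/\delta$ lies in the corresponding set, each $M^k$ takes the value $w_k/\delta$ at most once. We may then differentiate (5). Since $M^k(s)<w_k/\delta$ exactly until class $k$ first empties,
$$\frac{\partial J_{\mathbf u}}{\partial w_k}=c_k\sigma_k,\qquad \delta J_{\mathbf u}'(\delta)=2J_{\mathbf u}-\sum_kc_kw_k\sigma_k-TH(T). \tag{6}$$
If $\mathbf u$ is optimal at $\delta$, then $J_{\mathbf u}-v_N$ has a minimum there. The two derivatives therefore agree whenever both exist, which proves (2). In the same way, with $\delta$ and the other workloads fixed,
$$\partial v_N/\partial w_k=c_k\sigma_k\quad\text{for almost every }w_k. \tag{7}$$

Direct integration gives $2\int_0^TZ_k^*=(w_1+\dots+w_k)(\tau_k\wedge T)+TZ_k^*(T)$. Hence
$$2v_*=\sum_kc_kw_k\bar\sigma_k+TH^*(T).$$
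Combine this identity with (2). Proposition 1(i) gives $v_N-v_*=O(\delta)$, and (4) gives $H(T)-H^*(T)=O(\sqrt\delta)$. This proves (3). $\square$

### A.3. Proofs of Lemma 1 and Proposition 3

**Proof of Lemma 1.** Let $\nu>\varepsilon/\ell(\delta)$ be the number of indices counted in the hypothesis. Suppose that an optimal policy has $\sigma_1>(m+q)\delta$. We construct a cheaper policy, whose quantities carry a tilde.

*Construction.* Let $s_i=NS^1(i\delta)/\delta$, which is an integer. Define
$$r_i=\min\{iN,\ \lfloor y+(i\wedge m)\alpha+\varepsilon\rfloor\},\qquad \tilde s_i=\max\{s_i,r_i\},\qquad d_i=\tilde s_i-s_i .$$
Since $0<\alpha<N$, both $r_i$ and $\tilde s_i$ start at zero and have increments in $\{0,\ldots,N\}$. Give class 1 exactly $\tilde s_i-\tilde s_{i-1}$ servers in period $i$.

List chronologically the server-periods that the original policy gives to the other classes. Fill the remaining places of the new policy from this list, in order. Because $\tilde s_i\ge s_i$, we have $\tilde S^k\le S^k$ for $k\ge2$ at all epochs, and hence at all times. Thus $\tilde I^k\le I^k$ for $k\ge2$. With $\Delta=\tilde S^1-S^1\ge0$, it follows that
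$$\tilde J-J\le c_1\int_0^T(\tilde I^1-I^1)\,dt-(c_1-c_2)\int_0^T\Delta\,dt. \tag{8}$$

*Gain from earlier service.* Let $j=\lceil\sigma_1/\delta\rceil>m+q$ and $d=d_{j-1}$. For $i<j$, class 1 has not yet emptied, so $s_i<y+i\alpha$. For $i>\tau_1/\delta$, we have $iN>y+i\alpha$, and thus $iN\ge\lfloor y+i\alpha+\varepsilon\rfloor$.

Consequently, $d_i\ge1$ at each of the $\nu$ counted indices. Also, $r_i$ is constant for $i\ge m$, so $d_i$ is nonincreasing for $i\ge m$. Since $(j-1)\delta<T$ and $j-2-m>c_1/(c_1-c_2)$,
$$\int_0^T\Delta\,dt\ge\frac{\delta^2}N\sum_{i=1}^{j-2}d_i\ge\frac{\delta^2}N\Big(\nu+\frac{c_1d}{c_1-c_2}\Big). \tag{9}$$

*Loss from idleness.* At every epoch, $\tilde D^1\le\max\{D^1,\varepsilon\delta/N\}$. We consider three ranges of time.

- Up to time $(j-1)\delta$, the original $D^1$ is negative, so $\tilde I^1\le\varepsilon\delta/N$.
- During period $j$, we have $\Delta\le d\delta/N$, so $\tilde I^1-I^1\le(\varepsilon+d)\delta/N$.
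- If $j\delta<T$, class 1 empties in period $j$. Then $s_j\ge\lceil y+j\alpha\rceil\ge r_m$, so $\Delta=0$ from time $j\delta$ on. The maximum of $\tilde D^1$ over $[0,j\delta]$ is attained at an epoch. Hence $\tilde I^1-I^1\le\varepsilon\delta/N$ after time $j\delta$.

No policy idles in class 1 before $\tau_1$. Therefore
$$\int_0^T(\tilde I^1-I^1)\,dt\le\frac\delta N\big(\varepsilon(T-\tau_1)+d\delta\big). \tag{10}$$
When (9) and (10) are substituted into (8), the terms in $d$ cancel, and
$$\tilde J-J\le\frac\delta N\big(c_1\varepsilon(T-\tau_1)-(c_1-c_2)\delta\nu\big)<0 .$$
This contradicts optimality. $\square$

The next lemma is a periodic form of Riesz's rising sun lemma. We include its proof.

**Lemma 2.** *Let $\nu$ be a 1-periodic counting measure on $\mathbb R$ with $P$ points per period, counted with multiplicity. Let $\ell>0$ satisfy $P\ell<1$, and put*
$$\mathcal E=\{y:\ \ell\,\nu(y,y+\varepsilon]>\varepsilon\text{ for some }\varepsilon\in(0,1)\}.$$
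*Then $\mathcal E\cap[n,n+1)$ is a union of at most $P+1$ intervals, of total length at least $P\ell$.*

**Proof.** Choose $F$ with $F(z)-F(y)=\ell\,\nu(y,z]-(z-y)$ for $y<z$, and let $R(y)=\sup_{z\ge y}F(z)$. Since $F(z+1)=F(z)-(1-P\ell)$, the function $R$ is finite and $\mathcal E=\{R>F\}$. Between consecutive atoms $F$ decreases. So if $y\in\mathcal E$, every point from $y$ up to, but excluding, the next atom lies in $\mathcal E$. This gives the bound on the number of intervals.

The function $R$ is nonincreasing. It is 1-Lipschitz because $F(z+\varepsilon)\ge F(z)-\varepsilon$. Outside $\mathcal E$, the nonnegative function $R-F$ vanishes, so $R'=F'=-1$ almost everywhere there. Therefore
$$\big|[n,n+1)\setminus\mathcal E\big|\le R(n)-R(n+1)=1-P\ell.\qquad\square$$

**Proof of Proposition 3.** The $n$th cell corresponds to $y\in[n,n+1)$. Consider the integers $i$ with $\tau_1/\delta_{n+1}<i\le t_0/\delta_n$. Since $1/\delta_{n+1}-1/\delta_n\le1/w_1$, their number is $P=(t_0-\tau_1)/\delta_n+O(1)$. With $\ell=\ell(\delta_{n+1})$, we get $P\ell=p+O(\delta_n)$. Choose $\bar\delta$ so that $P\ell<1$ whenever $\delta_n\le\bar\delta$.

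For each such cell, apply Lemma 2 to the points $-i\alpha+\mathbb Z$. Put into $E$ the review lengths corresponding to $\mathcal E\cap[n,n+1)$. For these review lengths $\ell(\delta)\ge\ell$, so Lemma 1 applies with $m=\lfloor t_0/\delta_n\rfloor$. This gives (i).

The measure $d\delta/\delta$ becomes $dy/y$. Its density varies over the cell by the factor $1+1/n=1+O(\delta_n)$. This gives (ii). $\square$

### A.4. Proof of Theorem 1

We first locate the clearing times under Condition H.

**Lemma 3.** *Under Condition H, every optimal policy satisfies $\tau_1\le\sigma_1\le\theta+C_N\sqrt\delta$, and $|\sigma_k-\theta|\le C_N\sqrt\delta$ for $k\ge2$.*

**Proof.** The bound $\sigma_1\ge\tau_1$ follows from (1). For $k\ge2$, the function $W^{k,*}$ is piecewise linear and positive on $[0,\theta)$, so $W^{k,*}(t)\ge(\theta-t)/C$ there. By (4), $\sigma_k\ge\theta-C\sqrt\delta$. If $T\le\tau_2$, the upper bounds are trivial.

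Suppose instead that $K=2$, that $\tau_2<T$, and that $\hat u$ exists. We may assume that $\delta$ is small. Put
$$Y_i=\frac{W^1(i\delta)+W^2(i\delta)}\delta,\qquad G_i=\frac1{\delta^2}\int_{i\delta}^TH\,dt .$$
Switching permanently to $\hat u$ cannot improve an optimal policy, so $G_i\le C_NY_i^2$. The total workload falls at rate at most one. Over a full period, therefore,
$$G_i-G_{i+1}\ge\frac{c_2}2\min\{Y_i,Y_i^2\}\ge C_N^{-1}\min\{\sqrt{G_i},G_i\}.$$

At $i=\lceil\tau_2/\delta\rceil$, Proposition 1(i) gives $G_i\le C/\delta$, because $H^*=0$ after $\tau_2$. While $G_i\ge1$, the quantity $\sqrt{G_i}$ falls by at least a constant in each period. Afterward, $G_i$ falls geometrically. So after at most $C_N\delta^{-1/2}$ further periods, $Y_i$ stays below any prescribed positive constant at the start of every full period. Choose this constant smaller than every nonzero value of $|u^k-\rho_k|$ on $\mathcal U_N$, and small enough that $G_i<c_2Y_i$ whenever $Y_i>0$.

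Consider the next three periods. No class can receive $u^k<\rho_k$, since $Y$ would then exceed the chosen constant. Each workload therefore either stays constant or falls to zero. In one of the three periods both stay constant, so $G_i\ge c_2Y_i$ at its start. This forces $Y_i=0$. Both classes thus empty by time $\tau_2+C_N\sqrt\delta$. $\square$

**Proof of Theorem 1.** Take $t_0\in(\tau_1,\bar\sigma_1)$ and the set $E$ from Proposition 3. By (3), for almost every $\delta\in E$,
$$\delta v_N'(\delta)\ge c_1w_1(\bar\sigma_1-t_0)+e(\delta)-C\sqrt\delta,\qquad e(\delta):=\sum_{k\ge2}c_kw_k(\bar\sigma_k-\sigma_k). \tag{11}$$
We use the lexicographically first optimal policy, so that $e$ is measurable in $(\delta,w)$. Define
$$L(a)=\int_{E\cap[a,T]}v_N'(\delta)\,d\delta,\qquad A(t_0)=p\,c_1w_1(\bar\sigma_1-t_0).$$
The maximum of $A(t_0)$ is $A$, attained at $t_0=(\tau_1+\bar\sigma_1)/2$. Summing Proposition 3(ii) over the cells and using (11) gives
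$$L(a)\ge A(t_0)\log(T/a)+\int_{E\cap[a,T]}e(\delta)\frac{d\delta}\delta-C_N. \tag{12}$$
Since $v_N$ is bounded,
$$\mathcal D(v_N;a,T)=\int_a^T(v_N')^+d\delta-v_N(T)+v_N(a)\ge L(a)-C. \tag{13}$$

**(i)** Under Condition H, $\bar\sigma_k=\theta$ for $k\ge2$. Lemma 3 then gives $|e(\delta)|\le C_N\sqrt\delta$. With the maximizing $t_0$, (12) becomes
$$L(a)\ge A\log(T/a)-C_N, \tag{14}$$
and (13) gives the lower bound.

For the upper bound, put $P_-=(c_1-c_2)w_1(\theta-\tau_1)$ and $P_+=c_2w_1(\theta-\tau_1)$. Here $c_1\bar\sigma_1=(c_1-c_2)\tau_1+c_2\theta$. By (3) and Lemma 3, $\delta v_N'$ lies within $C_N\sqrt\delta$ of $[-P_-,P_+]$. Bounding the convex function $s\mapsto s^-$ by its chord on this interval gives
$$(\delta v_N')^-\le\frac{P_-\,(P_+-\delta v_N')}{P_-+P_+}+C_N\sqrt\delta .$$
Integrate against $d\delta/\delta$, and use the boundedness of $v_N$ together with $P_-P_+/(P_-+P_+)=B$.

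**(ii)** Here $I^2=0$ on $[0,T]$ and $\theta=T$. Hence
$$H=c_2Z_2^*+\psi,\qquad \psi:=c_2I^1+(c_1-c_2)W^1=c_1I^1-(c_1-c_2)D^1. \tag{15}$$
On $[\tau_1,T]$, we have $H-H^*=\psi$.

At $y=n$, give class 1 a total of $\min\{iN,n+i\alpha\}$ server-periods in the first $i$ periods. This policy follows the $c\mu$ path except in one period. Thus $v_N(\delta_n)\le v_*+C\delta_n^2$.

Now let $y=n+f$ with $f=c_2/c_1$, which gives a shorter review length in the same cell. At every epoch, $D^1\in(\delta/N)(\mathbb Z-f)$. Under any policy, therefore, $W^1\ge f\delta/N$ before period $\lceil\sigma_1/\delta\rceil$, and $I^1\ge(1-f)\delta/N$ after it. In both cases $\psi\ge c_2(c_1-c_2)\delta/(c_1N)$. Since $\delta/N=w_1/(n+f)$,
$$v_N(\delta)-v_*\ge\frac B{n+f}-C\delta^2 .$$
The descent within the $n$th cell is thus at least $B/n-C_N/n^2$. Summing over the cells contained in $[a,T]$ proves (ii).

**(iii)** Fix a rational $t_0\in(\tau_1,T)$. Let $Q$ be a compact box of positive vectors $(w_2,\ldots,w_K)$ on which $\bar\sigma_1>t_0$. The set $E$ is the same throughout $Q$, and the constants in (12) are uniform on $Q$. By (7), integration by parts, and Proposition 1(i),
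$$\int_Qe(\delta)\,dw=\sum_{k\ge2}\int_Qw_k\frac{\partial}{\partial w_k}\big(v_*-v_N(\delta)\big)\,dw=O(\delta),$$
with a constant depending on $Q$.

Integrate (12) over $Q$, and take $a=\eta^{-1/4}$ with $\eta\in\mathbb N$ large. By (3), the ratio $L(a)/\log(T/a)$ is uniformly bounded. The reverse Fatou lemma gives
$$\int_Q\limsup_{\eta\to\infty}\frac{L(\eta^{-1/4})}{\frac14\log\eta}\,dw\ge\int_QA(t_0)\,dw .$$
Since $Q$ is arbitrary, Lebesgue's differentiation theorem shows that
$$\limsup_{\eta\to\infty}\frac{L(\eta^{-1/4})}{\frac14\log\eta}\ge A(t_0) \tag{16}$$
almost everywhere on the open set where $\bar\sigma_1>t_0$. Apply (13), and take the supremum over rational $t_0$.

**(iv)** If $T\le\tau_2$, then $\bar\sigma_k=T$ for $k\ge2$, so $e\ge0$. Use the maximizing $t_0$, and let $b\le\delta^\circ<\bar\delta$ with $\delta^\circ$ small. As $N\to\infty$, the lengths of the cells meeting $[a,b]$ tend to zero. By (11) and Proposition 3(ii),
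$$\liminf_{N\to\infty}\int_a^b(v_N')^+d\delta\ge\big(A-C\sqrt{\delta^\circ}\big)\log(b/a).$$
By Proposition 1, $v_N(b)-v_N(a)$ converges to
$$v_\infty(b)-v_\infty(a)\le C(b-a)\le C\delta^\circ\log(b/a).$$
Subtract the second bound from the first, and choose $\delta^\circ$ small enough. $\square$

### A.5. Proof of Theorem 2

We first solve the relaxation for $\tau_1<\delta<T$. Its solution is due to TS. We rederive it because we need uniqueness.

By (15), it suffices to minimize $\int_0^T\psi\,dt$. Let $z=D^1(\delta)$. On $[\delta,T]$ we have $\psi\ge c_2z^+$, with equality throughout only if $D^1\equiv z^+$ there. If $z<0$, the policy that reaches $D^1(\delta)=0$ and then holds $D^1$ constant is feasible and strictly cheaper. An optimal relaxed policy therefore has $0\le z\le(1-\rho_1)\delta-w_1$ and keeps $D^1$ constant after time $\delta$.

For either sign of $z>-w_1$, holding $D^1=z$ after time $\delta$ gives $\int_0^T\psi\,dt=\phi(z,\delta)$, where
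$$\phi(z,\delta)=c_1\Big[\frac{\delta(z^+)^2}{2(w_1+z)}+z^+(T-\delta)\Big]-(c_1-c_2)\Big[\frac{\delta(z-w_1)}2+z(T-\delta)\Big].$$
For $z\ge0$, this function is strictly convex in $z$. Its right derivative at zero is $c_2T-(c_1+c_2)\delta/2$. The minimizer $z^*(\delta)$ is therefore unique and continuous in $\delta$, and it is zero exactly when $\delta\le\delta_E$.

Now hold the allocations of such a policy fixed, and put $r=u_1^1-\rho_1$. Then $z=r\delta-w_1$, and differentiation gives
$$\frac d{d\delta}\phi(r\delta-w_1,\delta)=\begin{cases}-(c_1-c_2)\,r(T-\delta),&z<0,\\ c_2\,r(T-\delta),&z>0.\end{cases} \tag{17}$$

**(i)** At $\delta_n\in(\tau_1,\delta_E)$, the unique relaxed optimum uses $u_1^1=\rho_1+n/N$ and then $u_i^1=\rho_1$. These allocations lie in $\mathcal U_N$, so they also form the unique $N$-server optimum on $[0,T]$.

Only finitely many allocation sequences matter for $\delta$ near $\delta_n$, and their costs are continuous. For such $\delta$, every optimal policy thus agrees with this one in its first $\lceil T/\delta_n\rceil$ periods. If $T/\delta_n$ is an integer, one further period may appear. It has length $O(|\delta-\delta_n|/\delta_n)$, so its allocation affects the cost only to second order.

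The one-sided derivatives are therefore given by (17) with $r=w_1/\delta_n$. Their signs make $\delta_n$ a strict local minimum. Finally, the admissible $n$ are the integers in $(Nw_1/\delta_E,\ N(1-\rho_1))$, which gives the count.

**(ii)** Take any sequence $N\to\infty$ and any points $\delta^{(N)}\to\delta$ of the compact interval at which (2) holds. Choose an optimal policy at each point. By Proposition 1, every coordinatewise limit point of these policies is optimal for the relaxation at $\delta$. The paths $D^1$ thus converge uniformly to the unique relaxed optimal path.

Since $z^*(\delta)>0$, that path crosses zero with positive slope inside the first period. Hence $\sigma_1$ converges. The cost and $H(T)$ also converge, and $\sigma_2=T$ throughout. The strict crossing also makes (6) valid for the limiting policy. By (2), (6), and (17),
$$v_N'(\delta^{(N)})\to g(\delta):=c_2(T-\delta)\frac{w_1+z^*(\delta)}\delta .$$
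The function $g$ is continuous and positive. By compactness, $v_N'\to g$ uniformly outside a null set. Since $v_N\to v_\infty$, integration shows that $g=v_\infty'$. $\square$

### A.6. Proof of Theorem 3

**(i)** We work with unnormalized costs. Let $h(x)=\sum_kh^kx^k$. Let $Q_u$ be the generator under allocation $u$; its total jump rate is at most $C\eta$. Put $n=\lceil T/\delta\rceil$, and let $U_i$ be the optimal cost-to-go at the start of period $i$.

*Regularity in the state.* Use the clocks of Section A.1. By dynamic programming, allowing decisions to depend on the past of all clocks does not lower the optimal cost. If two systems share their arrivals, clocks, and assignments, the $\ell^1$ distance between their states never increases. Letting either system copy the optimal assignments of the other gives
$$|U_i(x)-U_i(x')|\le C\|x-x'\|_1,\qquad\text{and hence}\qquad |Q_uU_i|\le C\eta. \tag{18}$$

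*The derivative.* Fix a Markov policy $\pi$, with cost-to-go $U_i^\pi$ and realized allocations $u_i$. Suppose that $T/\delta$ is not an integer. The derivative of the cost of $\pi$ with respect to the length of period $i<n$ is $\mathbb E(h+Q_{u_i}U_{i+1}^\pi)(X(i\delta))$. For the last period it is $\mathbb Eh(X(T))$. That period has length $T-(n-1)\delta$, so the derivative in $\delta$ is
$$\sum_{i=1}^{n-1}\mathbb E\Big[(h+Q_{u_i}U^\pi_{i+1})(X(i\delta))-h(X(T))\Big]. \tag{19}$$
Since $0\le U_i^\pi(x)\le C(\|x\|_1+\eta)$, this is $O(\eta^2/\delta)$ uniformly in $\pi$. The cost of $\pi$ is also continuous where $T/\delta$ is an integer. Hence $V_N^\eta$ is locally Lipschitz.

At almost every $\delta$, the derivative of $\eta V_N^\eta$ equals (19) for a dynamic programming optimizer, for which $U_i^\pi=U_i$. By (18), each summand is then $O(\eta)$. Therefore $|(V_N^\eta)'|\le C/\delta$.

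*Short review periods.* We use a discrete analogue of the constancy of the Hamiltonian in optimal control. Let $f_i=h+Q_{u_i}U_{i+1}$. Dynkin's formula gives
$$\mathbb E(U_i-U_{i+1})\big(X((i-1)\delta)\big)=\mathbb E\int_{(i-1)\delta}^{i\delta}f_i(X(t))\,dt .$$
By (18), a jump changes $f_i$ by at most $C\eta$. The expected number of jumps in a period is at most $C\eta\delta$. The right side is thus at most $\delta\,\mathbb Ef_i(X(i\delta))+C\eta^2\delta^2$.

The function $U_{i+1}$ is the optimal cost for a horizon of length $T-i\delta$. Following $\pi$ from time $(i-1)\delta$ to time $T-\delta$ is feasible for that problem. The left side is therefore at least
$$\mathbb E\int_{T-\delta}^Th(X(t))\,dt\ge\delta\,\mathbb Eh(X(T))-C\eta\delta^2 .$$
So each summand in (19) is at least $-C\eta^2\delta$. There are at most $T/\delta$ summands, which gives $(V_N^\eta)'\ge-C\eta$. Integrating $\min\{1/\delta,\eta\}$ over $(0,T)$ completes the proof of (i).

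**(ii)** Let $a=\eta^{-1/4}$. By Proposition 3(ii), the set $E\cap[a,T]$ is a union of at most $C_Na^{-2}=C_N\sqrt\eta$ intervals. By Proposition 1(ii), the increments of $V_N^\eta$ and $v_N$ over each interval differ by at most $C_N\eta^{-1/2}$. Since $V_N^\eta$ is bounded uniformly in $\eta$, the argument for (13) gives
$$\mathcal D(V_N^\eta;0,T)\ge\int_{E\cap[a,T]}(V_N^\eta)'\,d\delta-C\ge L(\eta^{-1/4})-C_N .$$
Under Condition H, the claim follows from (14). In general, it follows from (16) by taking the supremum over rational $t_0$. $\square$
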